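\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{algorithm}{Algorithm AR$p$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\CLip}{C^p_{\mathrm{Lip}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof of Local Convergence for\\ Adaptively Regularized Tensor Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AR$p$ method minimizes a function by means of $p$th-order Taylor models
with an adaptive regularization term. Welzel, Liu, Hauser and Cartis
[arXiv:2510.25643] analysed it near a minimizer around which the objective is
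uniformly convex of order $q<p+1$. They proved that the successful iterations
converge with order $p/(q-1)$, and that every iteration is successful if a
suitable local minimizer of the model is chosen. We give a short,
self-contained proof of these results. It estimates the error of the trial
point before asking whether that point is accepted, so that a single chain of
inequalities yields the rates, the acceptance of the step and the confinement
of the iterates. The same proof improves the convergence of the iterates from
an R-rate to a Q-rate. Combined with a classical inequality for polynomials,
it also shows that growth of order $q$ can replace uniform convexity.
\end{abstract}

\section{Introduction}

Tensor methods look for a local minimizer of $f\colon\R^n\to\R$ with the help
of its first $p$ derivatives. The AR$p$ method \cite{BGMST,CGTbook} adds the
term $\sigma_k\norm{y-x_k}^{p+1}$ to the Taylor polynomial at the iterate
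$x_k$ and takes an approximate minimizer of the sum as its trial point $y_k$.
A ratio test compares the actual decrease with the predicted one. It decides
whether the iteration is ``successful'', in which case $y_k$ becomes the next
iterate, and how $\sigma_k$ changes.

Doikov and Nesterov \cite{DN} determined the local behaviour of the method
when $f$ is uniformly convex of order $q<p+1$, the regularization is fixed and
large, and the models are minimized exactly. In that setting function values
and gradient norms converge with order
\[
  \kappa=\frac{p}{q-1}>1 .
\]
Welzel, Liu, Hauser and Cartis \cite{WLHC} obtained the same order for the
adaptive method, with inexact minimizers and only local uniform convexity.
Here the models may be nonconvex, and their distant minimizers may be rejected
infinitely often. The main result of \cite{WLHC} therefore comes in two parts.
For arbitrary model minimizers, and iterates that remain in the region of
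convexity, the order is $\kappa$ along the successful iterations and at least
a certain root of $\kappa$ overall \cite[Theorems~3.5 and~3.6]{WLHC}. If $y_k$
is taken near the solution, or in the component of the model's sublevel set
that contains $x_k$, then no step is rejected and the whole sequence has order
$\kappa$ \cite[Theorem~3.12]{WLHC}.

In this paper we prove these three theorems by a shorter argument, which
\begin{enumerate}
\item obtains the rates and the success of an iteration from \emph{one chain
  of inequalities}, namely \eqref{eq:chain};
\item uses \emph{no convexity property of the Taylor polynomials}; and
\item gives \emph{Q-convergence of the iterates}, where \cite{WLHC} gives
  R-convergence.
\end{enumerate}
To see the idea, let $d$ be the larger of the distances from $x_k$ and $y_k$
to the minimizer $x_*$, and suppose that it is small. The step has length at
most $2d$, so $\norm{\nabla f(y_k)}=O(d^p)$ and hence
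$\norm{y_k-x_*}=O(d^\kappa)$. Thus $d$ is the distance from $x_k$ to $x_*$,
and we have the rate. Moreover, the true and the predicted value at $y_k$ are
both within $O(d^{p+1})$ of $f(x_*)$, while $f(x_k)$ exceeds $f(x_*)$ by at
least a multiple of $d^q$. The two decreases therefore almost agree, and the
step is accepted.

The ingredients have precedents. Applying an error bound at the new point, and
comparing the step with the distance to the solution, is how Luque
\cite{Luque} treats the proximal point method and how Yue, Zhou and So
\cite{YZS} treat cubic regularization. Li, Mordukhovich and Zhu \cite{LMZ}
develop a general framework based on such error bounds. That a superlinearly
convergent step eventually passes a sufficient decrease test is familiar from
line search methods; see Facchinei \cite{Fac}. Our contribution is to combine
these ideas for degenerate minimizers and nonconvex models in a way that needs
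no separate estimate of the step length or of the model's curvature.

Rates for the iterates are also known for related methods. Ahmadi, Chaudhry
and Zhang \cite{ACZ} prove Q-order $p$ for a method with convexified Taylor
models under strong convexity, and ter Voert and de Klerk \cite{tVdK} extend
this to constrained problems. Ahookhosh et al.\ \cite{AIKL} prove superlinear
rates for high-order proximal point methods. Under gradient domination, the
analysis of AR$p$ in \cite[Section~5.3]{CGTbook} leads to the smaller order
$\kappa q/(p+1)$, as explained in \cite[Section~6]{WLHC}.

Section~\ref{sec:arp} recalls the algorithm and two standard estimates.
Section~\ref{sec:local} contains the new proof. Section~\ref{sec:growth},
which that proof does not need, removes the convexity assumption, and
Section~\ref{sec:disc} compares the argument with the original one.

\section{The AR$p$ algorithm}\label{sec:arp}

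Norms are Euclidean, or the induced norms on tensors, and $B(x,r)$ is a closed
ball. For an integer $p\ge2$ we write $f\in\CLip$ if $f\in C^p(\R^n)$ and
$\nabla^pf$ is Lipschitz continuous with constant $L_p>0$. Put
\[
  t_x(y)=\sum_{j=0}^p\frac1{j!}\nabla^jf(x)[y-x]^j,
  \qquad \ell=\frac{L_p}{(p+1)!}.
\]
Taylor's theorem gives, for all $x,y\in\R^n$,
\begin{equation}\label{eq:taylor}
  |f(y)-t_x(y)|\le\ell\norm{y-x}^{p+1},\qquad
  \norm{\nabla f(y)-\nabla t_x(y)}\le\frac{L_p}{p!}\norm{y-x}^p .
\end{equation}
At iteration $k$ we write $t_k=t_{x_k}$ and
$m_k(y)=t_k(y)+\sigma_k\norm{y-x_k}^{p+1}$, so that
$m_k(x_k)=t_k(x_k)=f(x_k)$.

\begin{algorithm}
Fix $0<\eta<1$, $0<\gamma_1\le1<\gamma_2$, $\theta\ge0$, $\sigma_0>0$ and
$x_0\in\R^n$. For $k=0,1,\dots$ do the following.
\begin{enumerate}
\item Choose $y_k$ such that\footnote{The statement of the algorithm in
  \cite{WLHC} has $\nabla m_k(x_k)$ here. This is a misprint, and the proofs
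  there use $\nabla m_k(y_k)$.}
  \begin{equation}\label{eq:approx}
    m_k(y_k)<m_k(x_k),\qquad
    \norm{\nabla m_k(y_k)}\le\theta\norm{y_k-x_k}^p .
  \end{equation}
\item Compute
  $\rho_k=\bigl(f(x_k)-f(y_k)\bigr)/\bigl(f(x_k)-t_k(y_k)\bigr)$.
\item If $\rho_k\ge\eta$, call the iteration \emph{successful}, set
  $x_{k+1}=y_k$ and choose $\sigma_{k+1}\in[\gamma_1\sigma_k,\sigma_k]$.
  Otherwise set $x_{k+1}=x_k$ and $\sigma_{k+1}=\gamma_2\sigma_k$.
\end{enumerate}
\end{algorithm}

This includes \cite[Algorithm~2.1]{WLHC}, with $\eta$ the smaller of its two
thresholds. As in \cite{WLHC}, we consider runs that do not terminate, that
is, $\nabla f(x_k)\ne0$ for all $k$. The first condition in \eqref{eq:approx}
implies $y_k\neq x_k$ and
\begin{equation}\label{eq:pred}
  f(x_k)-t_k(y_k)>\sigma_k\norm{y_k-x_k}^{p+1}>0 .
\end{equation}
Hence $\rho_k$ is well defined and $f(x_k)$ is nonincreasing. The next two
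estimates are due to Birgin et al.\ \cite[Lemmas~2.2 and~2.3]{BGMST}.

\begin{lemma}\label{lem:std}
Let $f\in\CLip$. For all $k$,
\[
  \sigma_k\le\sigma_{\max}:=
  \max\Bigl\{\sigma_0,\frac{\gamma_2\ell}{1-\eta}\Bigr\}
  \quad\text{and}\quad
  \norm{\nabla f(y_k)}\le R\norm{y_k-x_k}^p,
\]
where $R=L_p/p!+\theta+(p+1)\sigma_{\max}$.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor} and \eqref{eq:pred},
$1-\rho_k=(f(y_k)-t_k(y_k))/(f(x_k)-t_k(y_k))\le\ell/\sigma_k$. So $\sigma_k$
is increased only if $\sigma_k<\ell/(1-\eta)$, which gives the first bound.
For the second, write
$\nabla f=(\nabla f-\nabla t_k)+\nabla m_k+(\nabla t_k-\nabla m_k)$ at $y_k$
and estimate the three terms by \eqref{eq:taylor}, \eqref{eq:approx} and the
definition of $m_k$.
\end{proof}

\section{Local convergence under local uniform convexity}\label{sec:local}

We keep the class of minimizers used in \cite{WLHC}.

\begin{definition}
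Let $q\ge2$. We write $x_*\in M^q(f)$ if $x_*$ is a local minimizer of $f$
and, for some $\mu_q,r_q>0$,
\begin{equation}\label{eq:uc}
  (\nabla f(x)-\nabla f(y))^T(x-y)\ge\mu_q\norm{x-y}^q
  \qquad\text{for all }x,y\in B(x_*,r_q).
\end{equation}
\end{definition}

Put $f_*=f(x_*)$ and $c=\mu_q/q$. The only consequence of \eqref{eq:uc} that
we need is
\begin{equation}\label{eq:growth}
  c\norm{z-x_*}^q\;\le\; f(z)-f_*\;\le\;\norm{\nabla f(z)}\,\norm{z-x_*}
  \qquad\text{for all }z\in B(x_*,r_q).
\end{equation}
To prove it, let $h=z-x_*$ and $0<\tau<1$. Pairing $x_*+\tau h$ first with
$x_*$ and then with $z$ in \eqref{eq:uc} gives
$\mu_q\tau^{q-1}\norm h^q\le\nabla f(x_*+\tau h)^Th\le\nabla f(z)^Th$, and it
remains to integrate over $\tau$. Note that \eqref{eq:growth} implies
$c\norm{z-x_*}^{q-1}\le\norm{\nabla f(z)}$.

The results concern the \emph{three errors}
\[
  \norm{x_k-x_*},\qquad\norm{\nabla f(x_k)},\qquad f(x_k)-f_* .
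\]
A nonnegative sequence $e_k\to0$ has \emph{Q-order} $\beta>1$ if
$e_{k+1}=O(e_k^\beta)$, and \emph{R-order} $\beta$ if
$e_k=O(\omega^{\beta^k})$ for some $\omega\in(0,1)$. Both are lower bounds on
the speed of convergence, and the first implies the second.

\subsection{Arbitrary model minimizers}

The following lemma carries the whole analysis. It does not assume that
$f(y_k)\le f(x_k)$.

\begin{lemma}\label{lem:step}
Let $f\in\CLip$, $x_*\in M^q(f)$ and $p>q-1$. Put $C=2^pR$, and let
$\varepsilon\in(0,r_q]$ be so small that
\begin{equation}\label{eq:eps}
  C\varepsilon^{p+1-q}\le(1-\eta)c .
\end{equation}
If $x_k,y_k\in B(x_*,\varepsilon)$, then iteration $k$ is successful and
$\norm{y_k-x_*}\le\lambda\norm{x_k-x_*}$, where
$\lambda=(1-\eta)^{1/(q-1)}<1$. Moreover, with $K=(C/c)^{1/(q-1)}$,
\begin{subequations}\label{eq:rates}
\begin{align}
  \norm{y_k-x_*}&\le K\norm{x_k-x_*}^\kappa,\label{eq:rate-x}\\
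  \norm{\nabla f(y_k)}&\le Cc^{-\kappa}\norm{\nabla f(x_k)}^\kappa,
    \label{eq:rate-g}\\
  f(y_k)-f_*&\le CKc^{-\kappa}\,(f(x_k)-f_*)^\kappa.\label{eq:rate-f}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Drop the index $k$ and let
$d=\max\{\norm{x-x_*},\norm{y-x_*}\}\in(0,\varepsilon]$. Since
$\norm{y-x}\le2d$, we obtain from \eqref{eq:growth}, Lemma~\ref{lem:std} and
\eqref{eq:eps}, in this order,
\begin{equation}\label{eq:chain}
  c\norm{y-x_*}^{q-1}\;\le\;\norm{\nabla f(y)}\;\le\;Cd^p
  \;\le\;(1-\eta)\,c\,d^{q-1}.
\end{equation}
Thus $\norm{y-x_*}\le\lambda d<d$, which forces $d=\norm{x-x_*}$. Now
\eqref{eq:chain} contains \eqref{eq:rate-x}. It also gives
\[
  \norm{\nabla f(y)}\le C(d^{q-1})^\kappa,\qquad
  f(y)-f_*\le\norm{\nabla f(y)}\,\norm{y-x_*}\le CKd^{p+\kappa}
  =CK(d^q)^\kappa .
\]
These imply \eqref{eq:rate-g} and \eqref{eq:rate-f}, because
$cd^{q-1}\le\norm{\nabla f(x)}$ and $cd^q\le f(x)-f_*$.

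For the ratio test, note that $f(y)-f_*\le Cd^{p+1}$ by \eqref{eq:growth} and
\eqref{eq:chain}, and that $f(y)-t(y)\le\ell(2d)^{p+1}\le Cd^{p+1}$ by
\eqref{eq:taylor} and $2\ell\le R$. Hence
\begin{align*}
  (\rho-\eta)\bigl(f(x)-t(y)\bigr)
  &=(1-\eta)\bigl(f(x)-f(y)\bigr)-\eta\bigl(f(y)-t(y)\bigr)\\
  &\ge(1-\eta)\bigl(cd^q-Cd^{p+1}\bigr)-\eta Cd^{p+1}
   =(1-\eta)cd^q-Cd^{p+1}.
\end{align*}
This is nonnegative by the last inequality in \eqref{eq:chain}, so
$\rho\ge\eta$ by \eqref{eq:pred}.
\end{proof}

Together with the usual count of unsuccessful iterations
\cite[Lemma~2.4]{BGMST}, the lemma yields Theorems~3.5 and~3.6 of
\cite{WLHC}.

\begin{theorem}\label{thm:any}
Let $f\in\CLip$, $x_*\in M^q(f)$ and $p>q-1$, and define $\alpha\ge0$ by
$\gamma_1=\gamma_2^{-\alpha}$. Suppose that $x_k\in B(x_*,r_q)$ for all $k$
and that $x_0$ is sufficiently close to $x_*$. Then the three errors tend to
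zero, with Q-order $\kappa$ along the successful iterations and with R-order
$\kappa^{1/(1+\alpha)}$ along all iterations.
\end{theorem}

\begin{proof}
Take $\varepsilon$ as in Lemma~\ref{lem:step} and $x_0$ with
$f(x_0)-f_*\le c\varepsilon^q$. As $f(x_k)$ is nonincreasing,
\eqref{eq:growth} puts every iterate in $B(x_*,\varepsilon)$. So
Lemma~\ref{lem:step} applies to every successful iteration. If $s_k$ of the
first $k$ iterations are successful, then
$\sigma_0\gamma_1^{s_k}\gamma_2^{k-s_k}\le\sigma_k\le\sigma_{\max}$, whence
\begin{equation}\label{eq:count}
  s_k\ge\frac{k-\log_{\gamma_2}(\sigma_{\max}/\sigma_0)}{1+\alpha}.
\end{equation}
Therefore $\norm{x_k-x_*}\le\lambda^{s_k}\varepsilon\to0$, all three errors
tend to zero, and \eqref{eq:rates} gives the Q-order.

By \eqref{eq:rates} and $\kappa>1$, each error has a positive constant
multiple $w_k$ with $w_{k+1}\le w_k^\kappa$ in successful iterations and
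$w_{k+1}=w_k$ in the others. Fix $j$ with $w_j\le\frac12$. Then
$w_k\le2^{-\kappa^{s_k-s_j}}$ for $k\ge j$, and \eqref{eq:count} gives the
R-order.
\end{proof}

\subsection{The right model minimizer}

Let $\cL_k=\{y\in\R^n: m_k(y)\le m_k(x_k)\}$, and let $\cC_k$ be the connected
component of $x_k$ in $\cL_k$. Fix any radius $r$ with
\begin{equation}\label{eq:r}
  0<r\le r_q,\qquad \ell\,r^{p+1-q}<c .
\end{equation}
The two selection rules of \cite{WLHC} are $y_k\in\cC_k$ and
$y_k\in B(x_*,r_y)$. By its definition in the proof of
\cite[Lemma~3.10]{WLHC}, the radius $r_y$ satisfies $r_y\le r_q$ and
$\ell(2r_y)^{p+1-q}\le(1-\eta)c/2$, so \eqref{eq:r} allows $r=r_y$. We only
have to check that both rules can be followed and that they place $y_k$ in
$B(x_*,\varepsilon)$. This is the classical argument by which a strict local
minimizer survives a uniformly small perturbation.

\begin{lemma}\label{lem:shell}
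Let $f\in\CLip$, $x_*\in M^q(f)$ and $p>q-1$. Let $r$ satisfy \eqref{eq:r}
and let $0<\varepsilon\le r$. There is $\delta\in(0,\varepsilon)$, independent
of $\sigma_k$, such that for $x_k\in B(x_*,\delta)$
\begin{enumerate}
\item[(a)] $\cL_k\cap B(x_*,r)$ and $\cC_k$ are contained in
  $B(x_*,\varepsilon)$;
\item[(b)] $\cC_k$ contains a local minimizer of $m_k$ that satisfies
  \eqref{eq:approx}.
\end{enumerate}
\end{lemma}

\begin{proof}
On the compact shell $A=\{y:\varepsilon\le\norm{y-x_*}\le r\}$ we have, by
\eqref{eq:taylor}, \eqref{eq:growth} and \eqref{eq:r},
\[
  t_{x_*}(y)-f(x_*)\ge c\norm{y-x_*}^q-\ell\norm{y-x_*}^{p+1}>0 .
\]
The function $(x,y)\mapsto t_x(y)-f(x)$ is continuous, so it is positive on
$B(x_*,\delta)\times A$ for some $\delta\in(0,\varepsilon)$. Since
$m_k\ge t_k$, the set $\cL_k$ misses $A$ whenever $x_k\in B(x_*,\delta)$. This
proves (a), because the connected set $\cC_k$ contains $x_k$ and does not meet
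the sphere $\norm{y-x_*}=\varepsilon$.

Being a bounded component of a closed set, $\cC_k$ is compact. Let $y$
minimize $m_k$ over it. As $\nabla m_k(x_k)=\nabla f(x_k)\ne0$, the model
decreases strictly along a short segment starting at $x_k$. That segment lies
in $\cC_k$, so $m_k(y)<m_k(x_k)$. A small ball around $y$ then lies in
$\cL_k$, and hence in $\cC_k$. Thus $y$ is a local minimizer of $m_k$ and
$\nabla m_k(y)=0$, which proves (b).
\end{proof}

We arrive at Theorem~3.12 of \cite{WLHC}, now with a Q-rate for the iterates.

\begin{theorem}\label{thm:right}
Let $f\in\CLip$, $x_*\in M^q(f)$ and $p>q-1$, and let $r$ satisfy
\eqref{eq:r}. Suppose that each $y_k$ is chosen in $B(x_*,r)$ or in $\cC_k$.
If $x_0$ is sufficiently close to $x_*$, then both choices are always
available, every iteration is successful, and the three errors tend to zero
with Q-order $\kappa=p/(q-1)$.
\end{theorem}

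\begin{proof}
Take $\varepsilon\in(0,r]$ satisfying \eqref{eq:eps}, take $\delta$ from
Lemma~\ref{lem:shell}, and let $x_0\in B(x_*,\delta)$. If
$x_k\in B(x_*,\delta)$, then by Lemma~\ref{lem:shell} some point of
$\cC_k\subseteq B(x_*,r)$ satisfies \eqref{eq:approx}. Since $y_k\in\cL_k$,
the same lemma gives $y_k\in B(x_*,\varepsilon)$ under either choice. By
Lemma~\ref{lem:step} the iteration is successful and
$\norm{x_{k+1}-x_*}\le\lambda\norm{x_k-x_*}\le\delta$. By induction this holds
for all $k$. Hence $x_k\to x_*$, and \eqref{eq:rates} gives the order.
\end{proof}

The order $\kappa$ cannot be raised: \cite[Example~4.1]{WLHC} exhibits a run
with $\norm{x_{k+1}-x_*}=\norm{x_k-x_*}^\kappa$ for all $k$.

\section{Local convergence without convexity}\label{sec:growth}

Convexity entered Section~\ref{sec:local} only through \eqref{eq:growth}. When
$p>q-1$, the first inequality there implies the second up to a constant. To
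see this we use the Bochnak--\L{}ojasiewicz inequality \cite{BL} (see also
\cite[Lemma~2.2.8]{Val}): for every real polynomial $P$ on $\R^n$ and every
$a\in\R^n$ there is $M\ge1$ such that
\begin{equation}\label{eq:BL}
  |P(z)-P(a)|\le M\norm{\nabla P(z)}\,\norm{z-a}
  \qquad\text{for all $z$ near $a$.}
\end{equation}
Passing such an inequality from a Taylor polynomial to the function is a
standard step in the theory of sufficient jets.

\begin{corollary}
Let $f\in\CLip$, $q\ge2$ and $p>q-1$. In place of $x_*\in M^q(f)$, assume only
that $f(z)-f(x_*)\ge c\norm{z-x_*}^q$ for some $c>0$ and all $z$ near $x_*$.
Then Theorems~\ref{thm:any} and~\ref{thm:right} hold with any sufficiently
small radius $r_q>0$.
\end{corollary}

\begin{proof}
Applying \eqref{eq:BL} to $P=t_{x_*}$ at $a=x_*$ and using \eqref{eq:taylor},
we find
\[
  f(z)-f_*\le M\norm{\nabla f(z)}\,\norm{z-x_*}
  +\bigl(\ell+ML_p/p!\bigr)\norm{z-x_*}^{p+1}.
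\]
Near $x_*$ the last term is at most $\frac12(f(z)-f_*)$, because $p+1>q$. So
\eqref{eq:growth} holds on a small ball with $2M\norm{\nabla f}$ in place of
$\norm{\nabla f}$. Make the same substitution throughout
Lemma~\ref{lem:step}, and replace $C$ by $2MC$. The proofs in
Section~\ref{sec:local} then go through unchanged.
\end{proof}

For example, $f(u,v)=u^4-u^2v^2+v^4\ge\frac14(u^2+v^2)^2$ is covered with $q=4$
and any $p\ge4$. It is not convex on any neighbourhood of the origin, since
$\partial_u^2f(0,v)=-2v^2$.

\section{Discussion and conclusion}\label{sec:disc}

Both the proof in \cite{WLHC} and ours start from the Taylor bounds, the
standard estimates in Lemma~\ref{lem:std} and elementary consequences of
uniform convexity. From there, \cite{WLHC} works with the step length
$\norm{y_k-x_k}$ and treats rates and acceptance separately. The rates for
gradients and for function values each have their own argument, and both
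assume that $f$ has decreased (Lemmas~3.3 and~3.4 there). Acceptance rests on
a partial uniform convexity of the Taylor polynomials (Lemma~3.8). This
property gives a lower bound on the predicted decrease and a convex minorant
of the model, whose sublevel sets are used to locate the minimizers
(Lemmas~3.9--3.11). A further induction on gradient norms keeps the iterates
near $x_*$.

Measuring everything by the distance to $x_*$ replaces these six lemmas by
Lemmas~\ref{lem:step} and~\ref{lem:shell}. The partial convexity and the
minorant are no longer needed, and the iterates stay near $x_*$ because each
step moves them closer to it. The hypotheses are no stronger than in
\cite{WLHC}, and the admissible radius \eqref{eq:r} is independent of all the
parameters of the algorithm. The cost lies in quantities that the theorems
leave unspecified. For instance, the constant in \eqref{eq:rate-g} is $2^p$
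times the one in \cite[Lemma~3.3]{WLHC}, and $\delta$ comes from compactness
rather than from a formula. We have not revisited the complementary results of
\cite{WLHC} on leaving the region of convexity (Theorem~3.7) and on sharpness
and oscillations of $\sigma_k$ (Section~4), which play no part in the proofs
of the convergence theorems.

\end{document}
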